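# The Price of Being Agnostic: Unlimited Sampling and Sparse Super-Resolution with an Unknown Modulo Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Unlimited Sensing Framework, a signal is folded into $[-\lambda,\lambda)$ before it is sampled. Bhandari's US-SR method recovers spikes from low-pass filtered modulo samples without knowing $\lambda$, but it spends two samples on every fold. We ask how many samples are needed when $\lambda$ is unknown and the number of folds is unrestricted. For a kernel with $P$ harmonics and $N$ samples per period, we give a necessary and sufficient condition in terms of the multiplicative groups modulo the divisors of $N$. It holds for every $N>12P$ and fails at $N=12P$. Thus, not knowing $\lambda$ doubles the critical oversampling factor from 3 to 6. An integer filter followed by Euclid's algorithm attains this limit. For a converter with $m$ unknown fold heights, the sharp constant 12 becomes the largest integer whose totient is at most $4m$. For prime $N$, the excess needed over the Nyquist count is $O(N^{1/4}\log N)$, is $O(\log^2N)$ under the generalized Riemann hypothesis, and is unbounded.

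**Index Terms:** Cyclotomic fields, Euclid's algorithm, identifiability, modulo sampling, super-resolution.

## I. Introduction

The Unlimited Sensing Framework (USF) [2] protects an analog-to-digital converter from saturation in two stages.

- **Encoding.** The hardware applies $\mathscr M_\lambda(x)=x-2\lambda\lfloor (x+\lambda)/2\lambda\rfloor$ to the input and samples the result.
- **Decoding.** An algorithm uses prior knowledge of the input to restore the discarded multiples of $2\lambda$.

Much is known when the decoder is given $\lambda$. Finite-energy bandlimited signals are determined at any rate above Nyquist [2], [4]. Higher-order differences recover them at oversampling factor $2\pi e$ [2], later reduced to $\pi$ [5]. For periodic signals with $P$ harmonics, Mulleti and Eldar [6] proved uniqueness up to a constant from any prime number $N>2P+1$ of samples. Zhang et al. [7] characterized the values of $N$ that work and showed that an oversampling factor above $3(1+1/P)$ suffices.

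**Motivation.** The Fourier–Prony method [3] and its extension to spikes, US-SR [1], are *agnostic* to $\lambda$. They treat the $M_\lambda$ folds as a sparse signal and require $N\ge2(P+M_\lambda+1)$. This count grows with the dynamic range. The counts in [6], [7] do not, but they rely on the exact value of $\lambda$. Can one have both properties, and at what price? To our knowledge, this question has not been studied.

**Contributions.** We replace the sparsity of the folds by a property that holds at any amplitude: the fold heights span a space of small dimension over $\mathbb Q$.

- Theorem 1 lists all pairs $(N,P)$ for which recovery with unknown $\lambda$ is possible. It also shows that the condition $P\ge K$, used in [1] to restore the DC term of $K$ spikes, is right for positive spikes but must become $P\ge2K$ for signed ones.
- Corollary 1 identifies the price near the Nyquist rate with a least non-residue problem. In particular, $(2+o(1))K$ samples determine $K$ positive spikes, but $2K+O(1)$ do not for some prime $N$.
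- Theorem 2 gives the sharp oversampling factor for any number of unknown fold heights.
- Theorem 3 gives an algorithm that works at every oversampling factor above 6, together with a uniqueness result for non-periodic signals.

Several ideas come from earlier work. Isolating the folds in the out-of-band spectrum is from [1], [3], and the use of cyclotomic factors is from [6], [7]. Measuring an error by its dimension over a subfield is the principle of rank-metric codes; see [8]. Other tools are credited where they appear.

## II. Problem Setup

We use the model of [1], with real amplitudes:
$$s_K(t)=\sum_{k=0}^{K-1}c_k\,\delta(t-t_k),\qquad t_k\in[0,\tau).$$
"$K$-sparse" means at most $K$ spikes, and "positive" means that all $c_k\ge0$. The kernel is real and known:
$$\varphi(t)=\sum_{|p|\le P}\widehat\varphi_p\,e^{\jmath p\omega_0t},\qquad \omega_0=2\pi/\tau,\quad \widehat\varphi_0=1,\quad \widehat\varphi_p\ne0 .$$
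Then $g=s_K*\varphi$ has Fourier coefficients $\widehat g_p=\widehat\varphi_p\widehat s_p$, where $\widehat s_p=\sum_kc_ke^{-\jmath p\omega_0t_k}$.

Throughout, $P\ge1$, $N>2P$ and $T=\tau/N$. The oversampling factor is $N/2P$. The samples $\gamma[n]=g(nT)$ and the data $y[n]=\mathscr M_\lambda(\gamma[n])$, $0\le n<N$, satisfy
$$\gamma=y+2\lambda z,\qquad z\in\mathbb Z^N. \tag{1}$$

A class of signals is *identifiable* if any two members that produce the same $y$, under any two thresholds $\lambda,\lambda'>0$, are equal. It is *identifiable up to a constant* if any two such members differ by a constant. We do not ask for $\lambda$ itself, which cannot be determined when, for example, no fold occurs.

## III. Uniqueness via Galois Conjugation

**Simplifying Measurements.** Let $\widehat u[\ell]=\sum_nu[n]e^{-2\pi\jmath\ell n/N}$, and let $\mathcal L=\{P+1,\dots,N-P-1\}$ be the set of out-of-band frequencies. Sampling identifies the real trigonometric polynomials of degree at most $P$ with
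$$V=\{u\in\mathbb R^N:\ \widehat u=0\text{ on }\mathcal L\}.$$
We write $Q$ for the orthogonal projection onto $V^\perp$ and $\|\cdot\|$ for the Euclidean norm. Scalars are identified with constant vectors. By (1), two explanations of the same data satisfy
$$\gamma-\gamma'=2\lambda(z-\rho z')\in V,\qquad \rho=\lambda'/\lambda. \tag{2}$$

**Step 1: Partitioning Frequencies by Order.** For $d\mid N$, put $\zeta_d=e^{-2\pi\jmath/d}$ and $G_d=(\mathbb Z/d\mathbb Z)^\times$. The order of $G_d$ is Euler's totient $\Phi(d)$. For $a\in G_d$, let $\sigma_a$ be the automorphism $\zeta_d\mapsto\zeta_d^a$ of $\mathbb Q(\zeta_d)$. For $z\in\mathbb Q^N$, define
$$z^{(d)}=\sum_nz[n]\zeta_d^n,\qquad\text{so that}\qquad \widehat z[aN/d]=\sigma_a(z^{(d)}).$$
Every frequency has the form $aN/d$ for exactly one pair $(d,a)$. By the Chinese remainder theorem, $z\mapsto(z^{(d)})_{d\mid N}$ is a linear bijection from $\mathbb Q^N$ to $\prod_{d\mid N}\mathbb Q(\zeta_d)$. Let
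$$S_d=\{a\in G_d:\ aN/d\in\mathcal L\},\qquad H_d=\langle ab^{-1}:\ a,b\in S_d\rangle .$$
We call $(N,P)$ **admissible** if
$$S_d\neq\emptyset\quad\text{and}\quad H_d=G_d\qquad\text{for every divisor }d>1\text{ of }N. \tag{3}$$
With known $\lambda$, the case treated in [7], only the first requirement is needed.

**Step 2: Uniqueness up to a Constant.** *If $(N,P)$ is admissible, $z,z'\in\mathbb Q^N$, $\rho\in\mathbb R$ and $z-\rho z'\in V$, then $z-\rho z'$ is constant.*

Fix a divisor $d>1$. We know that $\sigma_a(z^{(d)})=\rho\,\sigma_a(z'^{(d)})$ for $a\in S_d$, and we must extend this to all $a\in G_d$. If $z'^{(d)}=0$, then $z^{(d)}=0$ because $S_d\ne\emptyset$. Otherwise, $\xi=z^{(d)}/z'^{(d)}$ satisfies $\sigma_a(\xi)=\rho$ for every $a\in S_d$. Hence $\xi$ is fixed by $H_d=G_d$. So $\xi$ is rational and equals $\rho$, which gives the extension.

**Step 3: Restoring the DC Term.** For $\gamma\in V$ with interpolant $g$, define the Hermitian Toeplitz matrix
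$$\mathbf T(\gamma)=\big[\widehat g_{p-p'}/\widehat\varphi_{p-p'}\big]_{p,p'=0}^{P},$$
and let $\nu(\gamma)$ be its least eigenvalue. We have $\mathbf T(\gamma+c)=\mathbf T(\gamma)+c\,\mathbf I$. As in [1], the unknown constant $c$ is an eigenvalue of the known matrix $\mathbf T(\gamma+c)$. We must decide which one.

*Positive spikes.* Carathéodory's theorem [10] states that the singular positive semidefinite Toeplitz matrices of size $P+1$ correspond bijectively to the positive $P$-sparse signals, through $[\widehat s_{p-p'}]$. Thus
$$\gamma\text{ comes from a positive }P\text{-sparse signal}\iff\nu(\gamma)=0. \tag{4}$$
So $c$ is the least eigenvalue, as in Pisarenko's method.

*Signed spikes, $P\ge2K$.* Since $\operatorname{rank}\mathbf T(\gamma)\le K$, the eigenvalue $c$ has multiplicity at least $P+1-K>(P+1)/2$. Only one eigenvalue can have this property. Once $c$ is removed, Prony's method gives $s_K$.

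*Signed spikes, $P<2K$.* Take $P+1$ equispaced spikes of height $2\lambda/(P+1)$. Filtering them gives the constant $2\lambda$. This signal is the difference of two $K$-sparse signals, which therefore have the same modulo output at all times.

**Step 4: Two Fold Patterns with the Same Out-of-Band Spectrum.** *Suppose that (3) fails at $d$, and let $0<\epsilon\le1/2$. There are $\rho\in[1/2,2]$ and zero-mean $z,z'\in\mathbb Z^N$ such that $v=z-Qz$ and $w=\rho(z'-Qz')$ satisfy*
$$Qz=\rho\,Qz',\qquad\|Qz\|\le\epsilon,\qquad\|v\|\ge\tfrac12,\qquad\|v+w\|\le6\epsilon\|v\|. \tag{5}$$

We use only vectors whose components at divisors other than $d$ vanish. These have zero mean. If $S_d=\emptyset$, take any nonzero integer vector $z$ of this kind, with $z'=-z$ and $\rho=1$.

Otherwise, $S_d$ lies in a single coset $C$ of the proper subgroup $H_d$. Since $S_d=-S_d$, we have $-1\in H_d$. The fixed field $\mathbb F$ of $H_d$ is therefore totally real, and its embeddings correspond to the cosets of $H_d$. Under these embeddings, $\mathbb F$ is dense in $\mathbb R^{[G_d:H_d]}$. We may thus choose $\xi\in\mathbb F$ and $\rho\in[1/2,2]$ with
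$$\rho\,\sigma_a(\xi)=1\quad(a\in C),\qquad|1+\rho\,\sigma_a(\xi)|\le\epsilon\quad(a\notin C).$$

Define $z'$ from $z$ by $z'^{(d)}=\xi z^{(d)}$. The vectors $z$ for which both $z$ and $z'$ are integral form a lattice of rank $\Phi(d)$. Let $\Pi_C$ be the orthogonal projection onto the frequencies $aN/d$, $a\in C$. Its rank is $|C|<\Phi(d)$, so the convex set $\{\|\Pi_Cz\|\le\epsilon\}$ has infinite volume in the span of the lattice. By Minkowski's theorem, it contains a lattice point $z\ne0$.

As $S_d\subseteq C$, the first two relations in (5) hold. The other two follow from $\|z\|\ge1$, which gives
$$\|v\|\ge\|z\|-\epsilon\ge\|z\|/2,\qquad\|v+w\|\le\|z+\rho z'\|\le2\epsilon+\epsilon\|z\|\le3\epsilon\|z\|.$$

**Step 5: Realizing Both Patterns by Positive Spikes.** *If (3) fails, there are two positive $P$-sparse signals with the same modulo samples and with $\gamma-\gamma'$ nonconstant.*

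The function $\nu$ is positively homogeneous on $V$ and has a Lipschitz constant $C_1$. If $u\in V$ is nonzero with zero mean, then $\mathbf T(u)$ is nonzero with trace zero. By compactness, there is $C_2>0$ such that $\nu(u)\le-C_2\|u\|$ for all zero-mean $u\in V$.

Choose a small $\eta>0$ with $1/\eta$ an integer and $6\eta/C_2\le1/2$. Apply Step 4 with $\epsilon\le\min\{\eta^3,\,C_2/(12C_1)\}$. Dirichlet's approximation theorem gives integers $q,b,b'$ with $1\le q\le\eta^{-2}$ and
$$|q\nu(v)+b|\le\eta,\qquad|q\nu(w)/\rho+b'|\le\eta.$$
Put $v_0=v/\|v\|$ and
$$\Theta(x)=\nu(qv+xv_0)-\nu(qw+xv_0).$$
Then $|\Theta(0)-(\rho b'-b)|\le3\eta$.

For $|x|\le1/2$, let $t=x/\|v\|$, so that $|t|\le1\le q$. We have
$$qv+xv_0=(q+t)v,\qquad qw+xv_0=(q-t)w+t(v+w).$$
Homogeneity and (5) now give
$$\big|\Theta(x)-\Theta(0)-t\,(\nu(v)+\nu(w))\big|\le6\epsilon C_1|x|\le C_2|x|/2 .$$
Since $\nu(v)+\nu(w)\le-C_2\|v\|$, the difference $\Theta(x)-\Theta(0)$ has the sign of $-x$ and magnitude at least $C_2|x|/2$. By the intermediate value theorem, $\Theta(x)=\rho b'-b$ for some $|x|\le6\eta/C_2$.

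For this $x$, set $c=-\nu(qv+xv_0)-b$, so that $|c|\le\eta+C_1|x|$. Define
$$\gamma=qv+xv_0+c+b,\qquad\gamma'=qw+xv_0+c+\rho b'.$$
Then $\nu(\gamma)=\nu(\gamma')=0$, so both vectors come from positive $P$-sparse signals by (4). With $y=xv_0+c-qQz$, we have
$$\gamma=y+(qz+b),\qquad\gamma'=y+\rho\,(qz'+b').$$
Also $\|y\|_\infty\le|x|+|c|+\eta<1/4$ if $\eta$ is small enough. Hence $y=\mathscr M_{1/2}(\gamma)=\mathscr M_{\rho/2}(\gamma')$. Finally, $v-w$ has zero mean and norm at least $(2-6\epsilon)\|v\|>0$, so $\gamma-\gamma'$ is nonconstant.

**Recovery Condition.** Steps 2 and 3 show that (3) is sufficient, and Step 5 shows that it is necessary. We have proved the following.

> **Theorem 1.** *Let $\lambda$ be unknown and the number of folds unrestricted. For every kernel as in Section II, the following are equivalent.*
>
> 1. *$(N,P)$ is admissible.*
> 2. *Real trigonometric polynomials of degree at most $P$ are identifiable up to a constant.*
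> 3. *Positive $P$-sparse signals are identifiable.*
>
> *Under these conditions, signed $K$-sparse signals are identifiable if $P\ge2K$. If $P<2K$, they are not identifiable for any $N$, even with known $\lambda$.*

For prime $N\ge2P+3$, a failure of (3) affects *every* trigonometric polynomial whose fold pattern $z$ is nonconstant. To see this, take any algebraic integer $\xi\in\mathbb F$ whose conjugate at $C$ is a number $1/\rho\in(0,1)$. These numbers are dense in $(0,1)$, since $\mathbb F\ne\mathbb Q$. Choose $z'\in\mathbb Z^N$ with $z'^{(N)}=\xi z^{(N)}$. Then $y+2\rho\lambda z'$ lies in $V$ and folds to $y$ at threshold $\rho\lambda$. Its difference from $\gamma$ is nonconstant because $\xi$ is irrational. So the ambiguity remains even if $\lambda$ is known to any finite precision.

**Sampling Near the Nyquist Rate.** For a prime $N\ge7$, let $\operatorname{ex}(N)$ be the least value of $N-2P-1$ over admissible pairs $(N,P)$. Such a pair exists: for $P=1$, the set $S_N$ contains more than half of $G_N$. With known $\lambda$, an excess of 2 always suffices [6].

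> **Corollary 1.**
>
> 1. *For prime $N\ge2P+3$, the pair $(N,P)$ is admissible if and only if $-1$ and the odd numbers $1,3,\dots,N-2P-2$ generate $G_N$.*
> 2. *Every admissible pair has $N\ge2P+5$. The pair with $N=2P+5$ is admissible if and only if $N$ is prime and $3$ or $-3$ is a primitive root modulo $N$.*
> 3. *We have $\operatorname{ex}(N)=O(N^{1/4}\log N)$. Under the generalized Riemann hypothesis (GRH), $\operatorname{ex}(N)=O(\log^2N)$.*
> 4. *Infinitely many primes have $\operatorname{ex}(N)\le8$. For some $c>0$, infinitely many have $\operatorname{ex}(N)\ge c\log N$.*

*Proof.* 1) Modulo $N$, we have $2S_N=\{\pm1,\pm3,\dots,\pm(N-2P-2)\}$.

2) The set $S_N$ is a union of pairs $\{a,-a\}$ and excludes $\pm1$. If it is a single pair, then $H_N=\{\pm1\}\ne G_N$. So admissibility forces $|\mathcal L|\ge|S_N|\ge4$. If $|\mathcal L|=4$, no frequency is left for any other divisor, and $N$ must be prime. By part 1, the condition then reads $\langle-1,3\rangle=G_N$. This subgroup equals $\langle3\rangle$ if $3$ has even order and $\langle-3\rangle$ otherwise.

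3) If $(N,P)$ is not admissible, some nonprincipal character modulo $N$ is constant on the interval $\mathcal L$. Burgess [11] proved that such an interval has length $O(N^{1/4}\log N)$. Under GRH, Bach [12] proved that $G_n$ is generated by the positive integers coprime to $n$ of size $O(\log^2n)$. Take $n=2N$ and use part 1.

4) Heath-Brown [13] proved that one of $3,5,7$ is a primitive root for infinitely many primes. This gives the first claim. For the second, we use the classical argument of Fridlender and Salié. Linnik's theorem [14] bounds the least prime in a progression by a fixed power of the modulus. So for each $x$ there is a prime $N\equiv1\pmod{4\prod_{p\le x}p}$ with $\log N=O(x)$. By quadratic reciprocity, $-1$ and all odd numbers up to $x$ are squares modulo $N$. Hence $\operatorname{ex}(N)>x$. ∎

Taking $P=K$, part 3 and the prime number theorem show that $(2+o(1))K$ samples determine $K$ positive spikes.

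## IV. The Critical Oversampling Factor via Rational Rank

We next find the rate beyond which *every* $N$ works. We also cover non-ideal folding. Say that a converter has **$m$ unknown fold heights** if $y=\gamma-r$, where every jump $r[n+1]-r[n]$ is an integer combination of $m$ unknown real numbers. The number and the times of the jumps are arbitrary. An ideal converter has $m=1$. One with unequal upward and downward resets has $m=2$.

The *rational rank* of a real vector is the dimension over $\mathbb Q$ of the span of its entries. For $R\ge1$, define
$$D_R=\max\{d:\ \Phi(d)\le2R\}.$$
We show that, when $N>D_RP$, no nonconstant vector in $V$ has rational rank at most $R$. Let $\Phi(d,x)$ count the integers in $[1,x]$ that are coprime to $d$.

**Step 1: A Covering Argument.** *If $V$ contains a nonconstant vector of rational rank at most $R$, then*
$$\Phi(d)\le2R\,\Phi(d,dP/N)\qquad\text{for some divisor }d>1\text{ of }N. \tag{6}$$

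Write the vector as $\sum_{i=1}^R\mu_iz_i$ with $z_i\in\mathbb Q^N$. Choose $d>1$ such that its spectrum is nonzero at some frequency of order $d$. Form the $\Phi(d)\times R$ matrix $A=[\sigma_a(z_i^{(d)})]_{a,i}$. Then $A\mu$ is nonzero and vanishes on $S_d$, so the rows indexed by $S_d$ have smaller rank than $A$.

Rank does not depend on the field. Hence there is $\mu'\in\mathbb Q(\zeta_d)^R$ such that $A\mu'$ has nonempty support $B\subseteq G_d\setminus S_d$. For $b\in G_d$,
$$(A\,\sigma_b\mu')_{ab}=\sigma_b\big((A\mu')_a\big),$$
so $A\,\sigma_b\mu'$ has support $bB$. These supports cover $G_d$. Some $R$ of these vectors span all the others, so $R$ of the supports already cover $G_d$. Thus $\Phi(d)\le R|B|\le2R\,\Phi(d,dP/N)$. This is the usual argument for the uncertainty inequality on a finite group; compare [9].

**Step 2: Counting Small Coprime Residues.** *If $0<x<d/D_R$, then $2R\,\Phi(d,x)<\Phi(d)$.*

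Suppose instead that $J=\Phi(d,x)$ satisfies $2RJ\ge\Phi(d)$. Then $J\ge1$, so $x\ge1$ and $d>D_R$. Therefore $\Phi(d)>2R$, and $J\ge2$. Define
$$\Lambda=\frac Jx\cdot\frac d{\Phi(d)}\ \ge\ \frac d{2Rx}\ >\ \frac{D_R}{2R}. \tag{7}$$
Since $\Phi(Wt)\le t\,\Phi(W)$ for all positive integers $W,t$,
$$D_R\ge W\lfloor2R/\Phi(W)\rfloor. \tag{8}$$
Taking $W=6$ shows that $\Lambda>3$.

Let $p_1<p_2<\cdots$ be the primes and put $E_i=\prod_{j\le i}p_j/(p_j-1)$. Let $\ell$ be the number of distinct primes dividing $6d$, and let $d_0=\gcd(d,6)$. For $d_0=1,2,3,6$, the $J$-th positive integer coprime to $d_0$ is at least $J$, $2J-1$, $J$, $3J-2$, respectively. As $J\ge2$, in each case $x\ge\frac23Jd_0/\Phi(d_0)$. Hence
$$\Lambda\le\frac32\prod_{p\mid d,\ p>3}\frac p{p-1}=\frac12\prod_{p\mid6d}\frac p{p-1}\le\frac{E_\ell}2 . \tag{9}$$
Since $E_8=5.84\ldots<6$ and $\Lambda>3$, we get $\ell\ge9$.

Let $d$ have $\omega$ distinct prime factors. Inclusion–exclusion gives
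$$J\le x\Phi(d)/d+2^{\omega-1}=J/\Lambda+2^{\omega-1},$$
so $J<2^\omega$. Consequently,
$$2R\ge\frac{\Phi(d)}J>\prod_{p\mid d}\frac{p-1}2\ge\prod_{p\mid6d}\frac{p-1}2\ge\prod_{i\le\ell}\frac{p_i-1}2 .$$

Put $h=\lfloor2\ell/3\rfloor\ge6$ and $W=p_1\cdots p_h$. As $p_7=17$, we have $2R/\Phi(W)>2^{-\ell}16^{\ell-h}\ge2^{\ell-h}\ge8$. So (8) gives $D_R/(2R)\ge\frac89E_h$. Also, since $p_i\ge i+1$,
$$\frac{E_\ell}{E_h}\le\frac{\ell+1}{h+1}\le\frac{3(\ell+1)}{2\ell+1}\le\frac{30}{19}.$$
Thus $D_R/(2R)\ge\frac89\cdot\frac{19}{30}E_\ell>E_\ell/2$, which contradicts (7) and (9).

**Recovery Condition.** If $N>D_RP$, Step 2 with $x=dP/N$ rules out (6). The constant is sharp. For $N=D_RP$, the vector
$$u[n]=2\cos(2\pi n/D_R)$$
lies in $V$. Its entries lie in $\mathbb Z[2\cos(2\pi/D_R)]$, a free abelian group of rank $\Phi(D_R)/2\le R$.

Now suppose that two converters, each with $m$ unknown fold heights, produce the same $y$. Then $\gamma-\gamma'=r-r'$. After its first entry is subtracted, this vector has rational rank at most $2m$, so it vanishes if $N>D_{2m}P$.

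Conversely, take $R=2m$ above and split a basis of the group into two sets of at most $m$ elements. This writes $u=r-r'$, where $r$ and $r'$ each use at most $m$ heights. The inputs $u$ and $0$ then both give $y=-r'$. We summarize.

> **Theorem 2.** *If $N>D_RP$, the samples of every nonconstant real trigonometric polynomial of degree at most $P$ have rational rank greater than $R$. This fails for $N=D_RP$.*
>
> *For a converter with $m$ unknown fold heights, the samples therefore determine $g$ up to a constant whenever $N>D_{2m}P$. They then determine positive $K$-sparse signals if $P\ge K$, and signed ones if $P\ge2K$. For $N=D_{2m}P$, they need not determine $g$ up to a constant.*

| Converter | $R$ | Every $N$ above | Critical oversampling factor |
|---|---|---|---|
| Known $\lambda$ (cf. [7]) | 1 | $6P$ | 3 |
| Unknown $\lambda$ | 2 | $12P$ | 6 |
| Two unknown heights | 4 | $30P$ | 15 |
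| Three unknown heights | 6 | $42P$ | 21 |
| Four unknown heights | 8 | $60P$ | 30 |

The second row is sharp even for ideal folding of positive spikes. Indeed, $N=12P$ gives $S_{12}=\{5,7\}$ and $H_{12}=\{\pm1\}\neq G_{12}$, so Theorem 1 applies.

## V. Recovery via Euclid's Algorithm

Let $\Omega=P\omega_0$. The condition $N>12P$ reads $\Omega T<\pi/6$. Suppose we have bounds $\beta\ge\|g\|_\infty$ and $0<\lambda_0\le\lambda$. For noiseless data $y\ne0$, one can take $\lambda_0=\|y\|_\infty$.

As in [2], a filter with integer taps suppresses $\gamma$ and leaves values near $2\lambda\mathbb Z$. We cannot round to this grid, because it is unknown. Instead, we compute an approximate common divisor by continued fractions [16]. This requires the *product* of the filter's in-band gain and its peak gain to be small. For the $L$-th difference, that product is $(4\sin(\Omega T/2))^L$, which does not decay for all $\Omega T<\pi/6$. A small proportion of lag-two differences closes the gap. See [17] for another use of extremal integer polynomials in the USF.

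**Step 1: Designing the Filter.** Put $\vartheta=2+\sqrt3$ and $\kappa=1/\sqrt3-1/2$. For $L\ge1$, let $f$ be the filter with transfer function
$$F(X)=(1-X)^L(1-X^2)^{\lceil\kappa L\rceil}.$$
For $0<\theta<\pi$, we have $|F(e^{\jmath\theta})|\le2e^{L\psi(\theta)}$, where
$$\psi(\theta)=\log\big(2\sin\tfrac\theta2\big)+\kappa\log(2\sin\theta).$$
The function $\psi$ is concave, and $\psi'(5\pi/6)=\frac12(2-\sqrt3)-\sqrt3\,\kappa=0$. Its maximum is therefore $\psi(5\pi/6)=\frac12\log\vartheta$. Since $\deg F\le3L$, Cauchy–Schwarz and Parseval give
$$\|f\|_1\le\Gamma:=2\sqrt{3L+1}\;\vartheta^{L/2}.$$

Bernstein's inequality for differences [15, §11.4] states that, if $g$ is bounded and bandlimited to $\Omega$, then
$$\|g(\cdot+t)-g\|_\infty\le2\sin(\Omega t/2)\,\|g\|_\infty,\qquad0\le\Omega t\le\pi. \tag{10}$$
As $2\sin\Omega T<1$, we obtain
$$\|f*\gamma\|_\infty\le\beta\,\alpha^L\vartheta^{-L/2},\qquad\alpha=\frac{\sin(\Omega T/2)}{\sin(\pi/12)}<1.$$
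Choose the least $L$ such that
$$32\sqrt{3L+1}\;\alpha^L\beta\le\lambda_0 . \tag{11}$$
Then $\|f*\gamma\|_\infty\le\lambda_0/(16\Gamma)$.

**Step 2: Recovering the Fold Pattern.** We allow data $\widetilde y$ with $\|\widetilde y-y\|_\infty\le\lambda_0/(16\Gamma^2)$. Put $h=-f*\widetilde y$ and $u=f*z$, an integer sequence. By (1) and Step 1,
$$h=2\lambda(u+e),\qquad\|e\|_\infty\le\frac1{16\Gamma},\qquad U:=\|u\|_\infty\le\frac\Gamma2+1\le\Gamma .$$
In particular, $u=0$ if and only if $\|h\|_\infty<\lambda_0$.

Suppose that $u\ne0$, and choose $n_0$ with $|h[n_0]|>\|h\|_\infty-\lambda_0$. Then $|u[n_0]|>U-1$, so $|u[n_0]|=U$. The ratios $x[n]=u[n]/u[n_0]$ satisfy
$$\left|\frac{h[n]}{h[n_0]}-x[n]\right|\le\frac{2\|e\|_\infty}{U-\|e\|_\infty}<\frac1{2\Gamma U}.$$
If $x[n]=a/b$ in lowest terms, then $b\le U$, and so
$$1\le b\le\Gamma,\qquad\left|b\,\frac{h[n]}{h[n_0]}-a\right|<\frac1{2\Gamma}. \tag{12}$$
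Two fractions obeying (12) satisfy $|ab'-a'b|<1$ and hence are equal. By Legendre's criterion, $a/b$ is a continued fraction convergent of $h[n]/h[n_0]$. Euclid's algorithm thus finds $x[n]$ exactly in $O(\log\Gamma)=O(L)$ steps.

**Step 3: Recovering the Scale.** For noiseless data, $h=\mu x-f*\gamma$ with $\mu=2\lambda u[n_0]$. The vector $x$ is rational, nonzero and of zero mean. So $Qx\ne0$, by Theorem 2 with $R=1$. Since $Qh=\mu\,Qx$,
$$\mu=\frac{\langle Qh,Qx\rangle}{\|Qx\|^2},\qquad\widehat\gamma[p]=\frac{\mu\widehat x[p]-\widehat h[p]}{F(e^{-2\pi\jmath p/N})},\quad1\le|p|\le P. \tag{13}$$
The last denominator is nonzero because $F$ vanishes only at $\pm1$. If $u=0$, the second formula holds with $\mu x=0$.

**Step 4: Uniqueness without Periodicity.** Steps 1 and 2 apply to any bounded bandlimited signal sampled on $T\mathbb Z$. Suppose that two such signals have the same modulo samples, and take $\beta,\lambda_0$ valid for both. Their sequences $u,u'$ either both vanish or are multiples of the same $x$. Hence $f*(\gamma-\gamma')=c\,u$ for some real $c$.

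If $c\ne0$, then $u$ consists of samples of a bounded bandlimited function. By (10), its higher differences tend uniformly to zero. They are integers, so one of them vanishes identically. In every case, then, a power of $1-X^2$ annihilates $\gamma-\gamma'$. On the even indices, this sequence is a bounded polynomial, hence a constant. As $2T<\pi/\Omega$, the sampling theorem shows that $g-g'$ is constant.

**Recovery Condition.** These steps, together with identity (14) below for sharpness, prove the following.

> **Theorem 3.** *Let $T<\pi/(6\Omega)$, with $\lambda$ unknown and the number of folds unrestricted. From noiseless data, Algorithm 1 recovers positive $K$-sparse signals if $P\ge K$, and signed ones if $P\ge2K$. Moreover, bounded real signals bandlimited to $\Omega$ are identifiable up to a constant from their modulo samples on $T\mathbb Z$. The last statement is false for every $T\ge\pi/(6\Omega)$.*

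> **Algorithm 1: Super-resolution with an unknown threshold**
>
> **Input:** $y$, $\varphi$, $\beta$ and $\lambda_0$, with $N>12P$. **Result:** $s_K$.
>
> 1. Choose $L$ by (11) and compute $h=-f*y$.
> 2. If $\|h\|_\infty<\lambda_0$, set $\mu x=0$. Otherwise, find each $x[n]$ from (12).
> 3. Compute the nonzero frequencies of $\gamma$ by (13). Call the resulting zero-mean vector $\gamma_0$.
> 4. Subtract from $\gamma_0$ the least eigenvalue of $\mathbf T(\gamma_0)$ for positive spikes, or the median eigenvalue for signed spikes.
> 5. Divide the Fourier coefficients by $\widehat\varphi_p$ and apply Prony's method.

**Practical Aspects.**

(a) *Cost and Noise.* Unfolding takes $O(LN+N\log N)$ arithmetic operations. For fixed $\Omega T<\pi/6$, we have $L=O(\log(2+\beta/\lambda_0))$. The pattern $x$ is recovered exactly under noise up to $\lambda_0/(16\Gamma^2)$. This level is inverse polynomial in $\beta/\lambda_0$ and independent of $N$, although the exponent grows as $\Omega T\to\pi/6$. Since the filter has high order, we do not claim the empirical robustness reported for US-SR.

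(b) *Lower Rates.* Every admissible pair allows polynomial-time unfolding from sufficiently precise data. Lattice reduction is used in [18] to recover integer signals of known scale from partial spectra. Here we also project out the unknown scale.

Subtract a constant so that $z[0]=0$, and suppose a bound $\|z\|\le Z$ is given, with $Z\ge1$. If $Qy=0$, then $z=0$ by Step 2 of Section III. Otherwise, let $\Pi$ be the orthogonal projection onto $(V+\mathbb Ry)^\perp=(V+\mathbb Rz)^\perp$. Consider integer vectors $z'\ne0$ with $z'[0]=0$. By the same step, $\Pi z'=0$ forces $z'$ to be a multiple of $z$.

If $\Pi z'\ne0$, some minor $\widehat z[\ell]\widehat{z'}[\ell']-\widehat z[\ell']\widehat{z'}[\ell]$ with $\ell,\ell'\in\mathcal L$ is a nonzero algebraic integer. By Lagrange's identity, its modulus is at most $NZ\|\Pi z'\|$, and all its conjugates have modulus at most $NZ\|z'\|$. Its norm is a nonzero integer, so
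$$\|\Pi z'\|\ge(NZ\|z'\|)^{-N}.$$

Put $Y=2^NZ$, and let $C$ be the least integer above $2Y(NZY)^N$. Take a rational matrix $\widetilde\Pi$ within $1/C$ of $\Pi$ in operator norm. The lattice $\{(z',C\widetilde\Pi z'):z'\in\mathbb Z^N,\ z'[0]=0\}$ contains a nonzero vector of length at most $\sqrt2Z$. The LLL algorithm [19] therefore returns one of length at most $Y$. For this vector, $\|\Pi z'\|\le2Y/C$, which forces $\Pi z'=0$.

Solving $Qy+\mu Qz'=0$ now gives $\gamma=y+\mu z'$, up to a constant. The method needs the direction of $Qy$ to $O(N^2+N\log Z)$ bits.

## VI. Validation by Closed-Form Examples

**Failure at Oversampling Factor 6.** The numbers $2\cos(\pi n/6)$ and $2\cos(5\pi n/6)$ are conjugate in $\mathbb Z[\sqrt3]$, as are $\vartheta$ and $\vartheta^{-1}$. Hence $\vartheta^i\cos(\pi n/6)+\vartheta^{-i}\cos(5\pi n/6)$ is an integer. Multiplying by $2\vartheta^i$ and using $\vartheta>2$ gives
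$$\mathscr M_{\vartheta^i}\Big(2\vartheta^{2i}\cos\frac{\pi n}6\Big)=-2\cos\frac{5\pi n}6,\qquad n\in\mathbb Z,\quad i=1,2,\dots \tag{14}$$
Thus infinitely many sinusoids, with unbounded amplitudes, have the same modulo samples.

**Two Echoes that Look Like One.** Take $\widehat\varphi_p=1$ and $N=2P+3\ge7$. Then
$$\varphi(nT)=N\delta[n]-b[n],\qquad b[n]=2(-1)^n\cos(\pi n/N),$$
with indices modulo $N$. For $\rho=2\cos(2\pi/N)$, we have $b[n-2]+b[n+2]=\rho\,b[n]$. Consider
$$s=\delta(t-2T)+\delta(t+2T)\ \text{ with }\lambda=N/2,\qquad s'=\rho\,\delta(t)\ \text{ with }\lambda'=\rho N/2 .$$
Since $2\rho<\min(\lambda,\lambda')$, both give $y=-\rho\,b$. This happens for every $P\ge2$, including the cases where $N$ is prime and knowing $\lambda$ would determine $g$ up to a constant.

**The Time-of-Flight Parameters of [1].** That experiment has $K=2$, $P=23$ and $M_\lambda=10$, for which the US-SR count is $N\ge68$. Since 3 is a primitive root modulo 53, Corollary 1 shows that 53 noiseless samples determine the scene for any threshold and any number of folds. Algorithm 1 applies for every $N\ge277$. The $N=1000$ samples actually acquired exceed $42P=966$, so they meet the condition of Theorem 2 even with three unknown fold heights.

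## VII. Conclusions

Recovery without knowledge of the modulo threshold does not require a sample count that grows with the number of folds. It doubles the critical oversampling factor, from 3 to 6, and Euclid's algorithm works at every rate above that limit. Near the Nyquist rate, the extra cost is set by how many small odd numbers are needed to generate a multiplicative group. We leave open the optimal noise tolerance with unknown $\lambda$, and an efficient algorithm that attains Theorem 2 for $m\ge2$.
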